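# Critical ratios: the cost of combining coverage and uniformity in discrete biobjective optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Representation Problem (DRP) asks for a subset of the nondominated set that is good in three respects: coverage, uniformity and cardinality. We determine the number of solver calls needed to solve its $\varepsilon$-constraint form exactly, for biobjective problems with finitely many outcomes and for the Manhattan, Euclidean and Chebyshev metrics. The task is to find a smallest representation with coverage error at most $\gamma$, uniformity level at least $\delta$ and at most $\psi$ points. With at most $n$ nondominated points, the worst-case number of calls is $\Theta(\min\{n,\psi\,\varphi(\delta/\gamma)\})$ for an explicit function $\varphi$. A new deterministic method attains this bound, and no randomized criterion space method does better, even with arbitrary scalarizations.

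The function $\varphi$ is finite except at certain critical ratios, which include those of equidistant representations. At these ratios, generating the entire nondominated set is optimal in the worst case up to a constant factor. At rational critical ratios the problem is $\Sigma_2^p$-complete for biobjective knapsack and assignment problems, already for two points. For the same problems, recognizing a nondominated solution to the DRP is $\Pi_2^p$-complete. Finally, $\Theta(\psi/\varepsilon)$ calls are necessary and sufficient to approximate all tradeoffs with at most $\psi$ points to relative accuracy $\varepsilon$.

## 1 Introduction

The nondominated set of a discrete multiobjective problem is often too expensive to generate and too large for a Decision Maker (DM) to inspect. Representation methods aim to avoid both difficulties by generating only a few well-chosen points. Following Sayın (2000), such a selection is usually judged by its coverage, its uniformity and its cardinality. This paper asks when the three can be controlled together, exactly, at a cost that depends on the size of the selection and not on the size of the nondominated set.

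Consider a biobjective minimization problem with a **finite** set $Y\subset\mathbb R^2$ of feasible points in the criterion space. Let $N\subseteq Y$ be its nondominated set, and let $\hat y^1$ and $\hat y^2$ be the points of $N$ that minimize the first and second objective. Distances $d=d_p$ are measured in the $p$-norm, where $p\in\{1,2,\infty\}$. A representation is a nonempty set $R\subseteq N$, and its coverage error and uniformity level are

$$\Gamma(R)=\Gamma(R,N)=\max_{y\in N}\min_{y'\in R}d(y,y'),\qquad \Delta(R)=\min_{y,y'\in R,\ y\ne y'}d(y,y').$$

The DRP is the triobjective problem of minimizing $\Gamma(R)$, maximizing $\Delta(R)$ and minimizing $|R|$ (Shao and Ehrgott, 2016; Kidd et al., 2020). We allow single points, with $\Delta=\infty$. None of our lower bounds depends on this convention.

Given $\gamma,\delta>0$, call $R$ *admissible* if $\Gamma(R)\le\gamma$ and $\Delta(R)\ge\delta$. The $\varepsilon$-constraint form of the DRP is

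$$\min\{\,|R| : R\text{ is admissible},\ |R|\le\psi\,\}.\tag{1}$$

Solving (1) means returning an optimal representation or reporting that there is none. Every nondominated solution to the DRP is optimal in (1) for its own values of $\Gamma$, $\Delta$ and cardinality.

We measure effort in calls to a solver. A *call* specifies a function $g:\mathbb R^2\to\mathbb R\cup\{+\infty\}$. It returns some minimizer of $g$ over $Y$, or reports that $g$ is infinite on $Y$. A *criterion space method* learns about $Y$ only through calls. Our lower bounds allow every $g$. Our method for (1) only minimizes one objective, subject either to a bound on the other (possibly strict) or to membership in a ball. These constraints are linear, except that a Euclidean ball is one convex quadratic constraint.

The difficulty of (1) turns out to be governed by the ratio $\rho=\delta/\gamma$ through the function $\varphi_p$ in Table 1.

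| Metric | $\varphi_p(\rho)$ below the critical ratios | Critical ratios ($\varphi_p=\infty$) | $\varphi_p(\rho)$ for $\rho>2$ |
|---|---|---|---|
| $p=1$ | $1+\dfrac1{2-\rho}$ | $\rho=2$ | $1+\dfrac1{\rho-2}$ |
| $p=2$ | $1+\log_2\log_2\dfrac4{2-\rho^2}$ | $\sqrt2\le\rho\le2$ | $1+\dfrac1{\rho-2}$ |
| $p=\infty$ | $1$ | $1<\rho\le2$ | $1+\dfrac1{\rho-2}$ |

Table 1: The function $\varphi_p$, which gives the order of the number of calls per point.

Our contributions answer four questions.

1. **Can (1) be solved exactly without generating $N$?** At every noncritical ratio it can. We give a method that makes $O(\min\{|N|,\psi\varphi_p(\rho)\})$ calls.

2. **Can fewer calls suffice?** In the worst case they cannot, for any of the three metrics and any ratio. At a critical ratio, finding two points already costs as much as generating $N$, up to a constant factor. Access to the formulation is unlikely to help, since at rational critical ratios the problem is $\Sigma_2^p$-complete for knapsack and assignment instances.

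3. **Can nondominated solutions to the DRP be recognized and found?** For integer-valued objectives, we give an exact test with $O(|R|\varphi_p(\rho))$ calls whenever $\rho=\Delta(R)/\Gamma(R)$ lies outside $[2^{1/p},2]$. In general the recognition problem is $\Pi_2^p$-complete. Finding even one nondominated solution of a prescribed cardinality $\psi\ge5$ takes $\Omega(|N|)$ calls in the worst case.

4. **What remains possible at the critical ratios?** All tradeoffs with at most $\psi$ points can be approximated to relative accuracy $\varepsilon$ with $O(\psi/\varepsilon)$ calls, and this is optimal.

Section 2 reviews earlier work. Section 3 describes the structure of admissible representations, on which the method of Section 4 is built (Contribution 1). Section 5 proves the lower bounds (Contribution 2). Section 6 treats nondominated solutions and their approximation (Contributions 3 and 4), and Section 7 concludes.

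## 2 Review of existing methods

Methods that filter a given set $N$ are well understood for two objectives. Vaz et al. (2015) give polynomial algorithms for coverage, for uniformity and for their combinations, and the path formulation in Section 3 is in the spirit of their threshold approach. Cabello (2020) gives faster algorithms for coverage. With three objectives, optimizing either measure is NP-hard (Boehmer and Wittmann, 2025). All of these results take $N$ as input.

Methods that avoid generating $N$ have mostly addressed one measure at a time. Hamacher et al. (2007) control the area of enclosing boxes, while Eusébio et al. (2014) give one method for coverage and another for uniformity. Schwind et al. (2016) study the complexity of the coverage problem for implicitly given instances. Demirović and Schwind (2020) show that with two objectives it needs only polynomially many solver calls. Our Theorem 3 shows that this ceases to hold once a uniformity constraint is added, unless the polynomial hierarchy collapses. Bazgan et al. (2017) do combine covering and separation in their kernels, but they use approximate dominance in place of a metric.

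Our starting point is the paper of Kidd et al. (2020). They prove that $R$ is a nondominated solution to the DRP if $R$ and its worst covered points together form an equidistant sequence from $\hat y^1$ to $\hat y^2$, and they note that little else is known about such solutions. They also introduce Voronoi cuts. These find the worst covered point between two points of $N$ with $O(1)$ linear calls, and hence compute $\Gamma(R)$ with $O(|R|)$ calls. We use this result in Sections 6.1 and 6.2.

There is a direct link between their condition and Table 1. Suppose that $y,v,z$ appear in this order in $N$ and $d(y,v)=d(v,z)=\gamma$. The possible values of $d(y,z)/\gamma$ are exactly the critical ratios, apart from the endpoint $\sqrt2$ for $p=2$. Every representation certified by their condition therefore has a critical ratio.

Three further ideas are borrowed. For $\rho\le1$ the uniformity constraint does not increase the minimum cardinality, which is an instance of the theorem of Allan and Laskar (1978) on domination in claw-free graphs. The alternating searches in Section 4 resemble adaptive set intersection (Demaine et al., 2000). The random instances in Section 5 are modelled on those used for set disjointness (Razborov, 1992). We know of no earlier exact method for (1) that avoids generating $N$ for $\rho>1$, and of no earlier lower bound on its number of calls.

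## 3 Admissible representations

Write $y\prec z$ if $y_1<z_1$ and $y_2>z_2$. This is a linear order on $N$. Intervals $[y,z]$ refer to this order, and $y^+$ is the successor of $y$. The first lemma is standard (Vaz et al., 2015) and follows by comparing coordinates. We use it without further mention.

**Lemma 1** *If $y\prec v\prec z$, then $d(y,z)>\max\{d(y,v),d(v,z)\}$ and $d_1(y,z)=d_1(y,v)+d_1(v,z)$. Moreover, $d\le d_1\le2d$.*

Call $y\in N$ *initial* if $d(\hat y^1,y)\le\gamma$, and *terminal* if $d(y,\hat y^2)\le\gamma$. Define

- $a(y)$ as the first $z\succ y$ with $d(y,z)\ge\delta$, or a formal last element $\infty$ if there is none;
- $c(y)$ as the last $z\succeq y$ with $d(y,z)\le\gamma$;
- $u(y)=c(y)^+$ and $b(y)=c(u(y))$, for nonterminal $y$.

Thus $u(y)$ is the first point after $y$ that $y$ fails to cover, and $b(y)$ is the last point that covers $u(y)$. All four maps are nondecreasing. For nonterminal $y$, we draw an arc $y\to z$ whenever $a(y)\preceq z\preceq b(y)$.

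**Lemma 2** *The points of a path from an initial to a terminal point form an admissible representation. Conversely, every admissible representation contains such a path.*

*Proof:* Let $R=\{y^1\prec\dots\prec y^k\}$. Then $\Delta(R)\ge\delta$ if and only if $a(y^j)\preceq y^{j+1}$ for all $j<k$. Each point of $N$ has a nearest point of $R$ that is adjacent to it in the order. Hence $\Gamma(R)\le\gamma$ if and only if $y^1$ is initial, $y^k$ is terminal, and each consecutive pair covers the points between them.

Let $y\prec z$ with $y$ nonterminal. If $z\preceq u(y)$, the pair covers the points between them, and $z\preceq b(y)$. Otherwise it does so exactly when $d(u(y),z)\le\gamma$, that is, when $z\preceq b(y)$. This proves the first claim. For the second, cut $R$ off at its first terminal point. □

The *level* of $z$ is the least number of points on a path from an initial point to $z$. We call $z$ *reachable* if there is such a path. Let $S_k$ be the set of points of level $k$, and let $m_k$ be its last point. By Lemma 2, solving (1) amounts to finding the first level that contains a terminal point. The levels may have many holes, but the next lemma shows that they never interleave.

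**Lemma 3** *We have $S_1=[\hat y^1,c(\hat y^1)]$ and, whenever $S_k\neq\emptyset$,*

$$S_{k+1}=\{z\succ m_k : y\to z\text{ for some }y\in S_k\}.$$

*Proof:* We show by induction that the points of level at most $k$ are exactly the reachable points $z\preceq m_k$. This is clear for $k=1$. If it holds for $k$, the formula for $S_{k+1}$ follows.

Suppose that $S_{k+1}\ne\emptyset$, and choose $y\in S_k$ with $y\to m_{k+1}$. Let $z$ be reachable with $m_k\prec z\preceq m_{k+1}$, and choose a reachable $x$ with $x\to z$. If $x\preceq m_k$, then $z$ has level at most $k+1$. Otherwise $y\prec x$, so

$$a(y)\preceq a(x)\preceq z\preceq m_{k+1}\preceq b(y).$$

Then $y\to z$, and again $z$ has level at most $k+1$. □

## 4 A new exact method

The method computes $S_1,S_2,\dots$ in turn. It stores each level as a union of intervals of $N$ and generates only the endpoints of these intervals, together with a few auxiliary points.

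### 4.1 Elementary searches

Let $\bar a$ and $\bar b$ be the mirror images of $a$ and $b$, obtained by reversing the order. The relations used in Lemma 2 are symmetric. Hence $a(y)\preceq z$ if and only if $y\preceq\bar a(z)$. Likewise, for nonterminal $y$ and noninitial $z$, we have $z\preceq b(y)$ if and only if $\bar b(z)\preceq y$.

**Lemma 4** *The points $\hat y^1,\hat y^2$, the successor and predecessor of a given $y\in N$, and the values of $a,b,c,\bar a,\bar b$ at $y$ can each be found with $O(1)$ calls.*

*Proof:* A lexicographic minimization takes two calls. It yields $\hat y^1$ and $\hat y^2$, and it yields $y^+$ as the lexicographic minimum over $\{w\in Y:w_2<y_2\}$. Predecessors are found symmetrically.

Given $r>0$, let $z^*$ be the last point of $N$ within distance $r$ of $y$. Let $v$ minimize $w_2$ over $\{w\in Y:d(y,w)\le r\}$, and let $z$ be the lexicographic minimum over $\{w\in Y:w_2\le v_2\}$. Then $z$ is the first point of $N$ with second coordinate at most $v_2$. Since $v_2\le z^*_2$, we have $z\succeq z^*$.

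Every $x\in N$ with $y\preceq x\prec z$ satisfies $y_1\le x_1<z_1\le v_1$ and $y_2\ge x_2>v_2$, so $d(y,x)\le d(y,v)\le r$. Consequently $z^*=z$ if $d(y,z)\le r$, and otherwise $z^*$ is the predecessor of $z$.

Taking $r=\gamma$ gives $c(y)$, and repeating the search from $c(y)^+$ gives $b(y)$. For $r=\delta$, the point $a(y)$ is $z^*$ if $d(y,z^*)=\delta$, and is the successor of $z^*$ otherwise. Exchanging the objectives gives $\bar a$ and $\bar b$. □

### 4.2 Sweeping a level

Suppose that $S_k$ is known and contains no terminal point. A *sweep* starts with a *pointer* $y$ at the first point of $S_k$. It repeats the applicable step below until there is no next pointer.

**(A)** If $a(y)\preceq b(y)$, let $y^*$ be the last point of $S_k$ with $a(y^*)\preceq b(y)$. Record the interval $[a(y),b(y^*)]$, and move the pointer to the first point of $S_k$ after $y^*$.

**(B)** If $b(y)\prec a(y)$, move the pointer to the first $y'\in S_k$ with $a(y)\preceq b(y')$.

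In Step (A), the intervals $[a(x),b(x)]$ for $x\in S_k\cap[y,y^*]$ all contain $b(y)$. Their union is therefore the recorded interval. In Step (B), every skipped point $x$ satisfies $b(x)\prec a(y)\preceq a(x)$ and has no outgoing arc. By Lemma 3, $S_{k+1}$ is the part of the recorded intervals that lies after $m_k$.

Each step takes $O(1)$ calls. Indeed, $y^*$ is the last point of $S_k$ not after $\bar a(b(y))$, and $y'$ is the first point of $S_k$ not before $\bar b(a(y))$. Once these thresholds are known, both points can be read off the stored intervals.

The method stops when $m_k$ is terminal. It reports infeasibility if a level is empty, or if $k=\psi$ and $m_k$ is not terminal. In the successful case the path is recovered backwards from $m_k$. For $z\in S_{j+1}$, the last $y\in S_j$ with $a(y)\preceq z$ satisfies $y\to z$, because some point of $S_j$ has an arc to $z$ and $b$ is nondecreasing. This costs $O(1)$ calls per level.

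### 4.3 Computational complexity

It remains to count the pointers. The method itself makes no distinction between ratios, so the different entries of Table 1 arise only in the analysis.

**Lemma 5** *If $\rho$ is not critical, each sweep uses $O(\varphi_p(\rho))$ pointers.*

*Proof:* Scale so that $\gamma=1$. For $k\ge2$ and $m=m_{k-1}$, the level $S_k$ lies in $[m,c(m)]\cup[u(m),b(m)]$. Both intervals have diameter at most 1, as does $S_1$. It therefore suffices to bound the length of a run $y^1\prec\dots\prec y^q$ of consecutive pointers with $d(y^1,y^q)\le1$.

Whichever step is applied, consecutive pointers satisfy $a(y^i)\preceq b(y^{i+1})$ and $b(y^i)\prec a(y^{i+1})$. Hence

$$b(y^i)\prec a(y^{i+1})\preceq b(y^{i+2})\prec a(y^{i+3}).\tag{2}$$

Since $b=c\circ u$, it follows that $u(y^i)\prec u(y^{i+2})$. Also, $y^q\prec u(y^i)\preceq u(y^q)$ for every $i$.

Let $U$ consist of the points $u(y^1)\prec u(y^4)\prec u(y^7)\prec\cdots$, with the last one omitted. Then $q\le3(|U|+1)$. The set $U$ lies in $[y^q,c(y^q)]$, so it has diameter at most 1.

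Take consecutive points $u=u(y^i)$ and $u'=u(y^{i+3})$ of $U$, and put $y'=y^{i+3}$ and $w=b(y^i)^+$. We have $d(u,w)>1$ by the definition of $b$, so $w$ comes after all of $U$. By (2), $w\prec a(y')$. Thus

$$y'\prec u\prec u'\prec w,\qquad d(y',u')>1,\qquad d(u,w)>1,\qquad d(y',w)<\rho.\tag{3}$$

We distinguish four cases.

*(i) $\rho\le1$.* Condition (3) is impossible, since $d(y',w)>d(u,w)$. Hence $|U|\le1$.

*(ii) $\rho>2$.* From $y^{i+2}\prec u\prec u(y^{i+2})$ we get $d(y^{i+2},u)\le1$. From $a(y^{i+2})\preceq b(y')$ we get

$$\rho\le d(y^{i+2},b(y'))\le1+d(u,u')+1.$$

So $d(u,u')\ge\rho-2$. The $d_1$-diameter of $U$ is at most 2, and hence $|U|\le1+2/(\rho-2)$.

*(iii) $p=1$ and $\rho<2$.* By (3),

$$d(u,u')=d(y',u')+d(u,w)-d(y',w)>2-\rho.$$

Hence $|U|\le1+1/(2-\rho)$.

*(iv) $p=2$ and $1<\rho<\sqrt2$.* Put $\theta=2-\rho^2$. The $d_1$-diameter of $U$ is at most $\sqrt2$, so $U$ splits into at most 15 groups of consecutive points, each of diameter at most $1/10$. Fix a group. For a point $x$ in it and $j\in\{1,2\}$, let $F_j(x)$ and $G_j(x)$ be the distances in coordinate $j$ from $x$ to the first and to the last point of the group.

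Let $u,u'$ be consecutive in the group. Let $\alpha,\mu,\beta$ be the vectors of absolute coordinate differences of $u-y'$, $u'-u$ and $w-u'$. The identity

$$\|\alpha+\mu+\beta\|^2=\|\alpha+\mu\|^2+\|\mu+\beta\|^2-\|\mu\|^2+2\alpha\cdot\beta$$

and (3) give $\|\mu\|^2>\theta+2\alpha\cdot\beta$.

Since $\|\mu\|\le1/10$, both $\alpha$ and $\beta$ have norm above $9/10$, so each has a coordinate above $1/2$. These coordinates are different, because $\alpha\cdot\beta<1/200$. Say that $\beta_j>1/2$ and $\alpha_l>1/2$, where $\{j,l\}=\{1,2\}$. As $y'$ precedes the whole group and $w$ follows it,

$$\mu_1^2+\mu_2^2>\theta+\alpha_j+\beta_l\ge\theta+F_j(u)+G_l(u').$$

We also have $F_j(u')\ge\mu_j$ and $G_l(u)\ge\mu_l$. Depending on which of $\mu_j,\mu_l$ is larger, we obtain

$$2F_j(u')^2>\theta+F_j(u)\qquad\text{or}\qquad 2G_l(u)^2>\theta+G_l(u').$$

The quantity $2F_j$ is nondecreasing along the group and never exceeds $1/5$. Whenever the first inequality holds, its new value exceeds both $\sqrt\theta$ and the square root of its old value. After $h\ge1$ such events it exceeds $\theta^{2^{-h}}$, which forces $2^h<\log_2(1/\theta)$. The same argument applies to $2G_l$, read backwards. There are four such quantities, so the group has at most $1+4\log_2\log_2(4/\theta)$ points. □

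This gives our first main result.

**Theorem 1** *Let $Y$ be finite, $p\in\{1,2,\infty\}$, $\gamma,\delta>0$ and $\psi\ge1$. The method above solves (1) with*

$$O\big(\min\{|N|,\ \psi\,\varphi_p(\delta/\gamma)\}\big)$$

*calls, where the implied constant is absolute.*

*Proof:* Correctness follows from Lemmas 2 and 3 and Section 4.2. There are fewer than $\psi$ sweeps, and Lemma 5 bounds the length of each at a noncritical ratio. At any ratio the pointers increase strictly, both within a sweep and from one level to the next, so there are at most $|N|$ of them in total. □

## 5 Lower bounds

Throughout this section we scale so that $\gamma=1$ and $\delta=\rho$, and we write $e=(1,-1)$. We construct sets in which many pairs of points are nearly admissible, but only one pair actually is.

### 5.1 Ladders

A *ladder of order $M$* is a sequence

$$y^0\prec\dots\prec y^M\prec v^0\prec\dots\prec v^M\prec z^1\prec\dots\prec z^{M+1}$$

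that satisfies the following conditions whenever the indices exist:

- **(L1)** $d(y^0,y^M)\le1$ and $d(z^1,z^{M+1})\le1$;
- **(L2)** $d(y^i,v^i)>1$, $\ d(v^i,z^{i+1})>1$ and $d(y^{i+1},z^i)<\rho$;
- **(L3)** $d(y^i,v^{i-1})\le1$, $\ d(v^i,z^i)\le1$ and $d(y^i,z^i)\ge\rho$.

The pairs $\{y^i,z^i\}$ with $1\le i\le M$ are its *rungs*.

**Lemma 6** *Let $N$ be a subset of a ladder that contains $y^0$, $z^{M+1}$ and every $v^i$. The admissible representations with at most two points are exactly the rungs contained in $N$.*

*Proof:* By (L2), covering $y^0$ requires some $y^i$, and covering $z^{M+1}$ requires some $z^j$. Suppose that these are the only two points. If $j>i$, then $v^i$ is uncovered. If $j<i$, then $d(y^i,z^j)\le d(y^{j+1},z^j)<\rho$. Hence $i=j$.

Conversely, by (L1) and (L3), the point $y^i$ covers everything up to $v^{i-1}$, the point $z^i$ covers everything from $v^i$ onwards, and $d(y^i,z^i)\ge\rho$. □

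The first half of this proof uses only (L2), and the second uses only (L1) and the conditions (L3) for the rung in question.

**Lemma 7** *A ladder of order $M$ exists for every integer $M$ with $2\le M\le\varphi_p(\rho)-3$.*

*Proof:* Three constructions cover all cases.

*(a) A line, for $|\rho-2|<1/M$.* Put $s=1/M$. On a line with direction $e$, parametrized by $d$-length, take

$$y^i=is,\qquad v^i=\tfrac12(\rho+s)+is,\qquad z^i=\rho+is.$$

The distances in (L1) equal 1. Those in (L2) equal $(\rho+s)/2$, $(\rho+s)/2$ and $\rho-s$, and those in (L3) equal $(\rho-s)/2$, $(\rho-s)/2$ and $\rho$. Since $|\rho-2|<s$, the points are in the required order and all conditions hold. This settles $p=1$, and $\rho\ge2$ for all $p$.

*(b) An equidistant triple, for every critical ratio except $\rho=\sqrt2$ with $p=2$.* Choose $y\prec v\prec z$ with $d(y,v)=d(v,z)=1$ and $d(y,z)=\rho$, as follows.

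- For $p=1$, let $v-y=z-v=e/2$.
- For $p=\infty$, let $v-y=((\rho-1)/2,-1)$ and $z-v=(1,1-\rho)$.
- For $p=2$, take a rational unit vector whose angle with $e$ is less than $\pi/4-\arccos(\rho/2)$. Rotate it by $\pm\arccos(\rho/2)$ to obtain $v-y$ and $z-v$.

Fix an integer $C$ such that all coordinates of $v-y$ and $z-v$ have absolute value at least $4/C$. Put $s=1/(C(M+1))$ and

$$y^i=y+ise,\qquad v^i=v+(i+\tfrac12)se,\qquad z^i=z+ise.\tag{4}$$

These points are in the required order, and the distances in (L1) are below $1/2$. For $t\ge0$, adding $te$ to a vector with positive first and negative second coordinate raises each of the three norms by at least $t$. Hence $d(y^i,z^i)=\rho$, and all other inequalities in (L2) and (L3) hold with slack at least $s/2$. This works for every $M$.

*(c) A right angle, for $p=2$ and $\rho\le\sqrt2$.* Put $\theta=2-\rho^2$ and $t_i=4\cdot8^{-2^{M+1-i}}$ for $0\le i\le M+1$. Then $t_{i+1}^2=4t_i$ and $t_{M+1}=1/2$. The assumption on $M$ gives $\theta\le t_1$. Take

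$$y^i=\Big(0,\sqrt{1-t_i^2}\Big),\qquad v^i=\big(\tfrac12(t_i+t_{i+1}),\,0\big),\qquad z^i=(1+t_i,\,0).$$

Condition (L1) and the conditions involving $v^i$ hold strictly, because the first coordinate of $v^i$ lies strictly between $t_i$ and $t_{i+1}$. For $i\ge1$,

$$d(y^i,z^i)^2=2+2t_i>\rho^2,\qquad d(y^{i+1},z^i)^2=2-2t_i+t_i^2<2-\theta=\rho^2.$$

Finally, add $j\eta e$ to the $j$-th point of the sequence, for a sufficiently small $\eta>0$. This makes the order strict and preserves all the inequalities. □

### 5.2 The number of calls

A *random ladder* of order $M$ is the following subset of a ladder. It contains $y^0$, $z^{M+1}$ and all $v^i$. One uniformly chosen rung is *complete*, meaning that both of its points are present. From every other rung exactly one point is present, chosen by an independent fair coin. A random ladder has $2M+4$ points.

**Lemma 8** *Let $Y$ consist of $t$ independent, disjointly placed random ladders of order $M\ge2$, together with any further fixed points. Let the solver break ties lexicographically. A criterion space method that names all $t$ complete rungs with probability at least $2/3$ makes at least $t\lfloor M/2\rfloor/12$ calls in expectation.*

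*Proof:* To answer a call $g$, sort the potential points with finite $g$-value, first by that value and then lexicographically. Scan this list until a present point is met. Whenever the scan reaches a point of a rung that has not yet been *opened*, open the rung, that is, disclose which of its points are present.

The method's behaviour is determined by these disclosures and its own random choices. Conditional on both, a scanned point of an unopened rung is present with probability at least $1/2$, and if it is present the scan ends. The expected number of calls is therefore at least half the expected number of openings.

Now fix one ladder, and regard the rung named by the method as opened at the end if it was not opened before. Until the complete rung is opened, it is uniformly distributed among the unopened rungs. It is therefore among the first $h=\lfloor M/2\rfloor$ rungs opened with probability at most $h/M\le1/2$.

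If the method is correct and its calls open fewer than $h$ rungs of this ladder, then this event occurs. So the calls open at least $h$ rungs with probability at least $2/3-1/2=1/6$. Summing over the ladders gives at least $th/6$ openings in expectation. □

We can now show that Theorem 1 is sharp throughout Table 1.

**Theorem 2** *Let $p\in\{1,2,\infty\}$, $\rho>0$, $\psi\ge2$ and $n\ge1$. Suppose that a criterion space method, possibly randomized, solves (1) at ratio $\rho$ with probability at least $2/3$ on every instance with $|Y|\le n$. Then on some such instance it makes*

$$\Omega\big(\min\{n,\ \psi\,\varphi_p(\rho)\}\big)$$

*calls in expectation, where the implied constant is absolute.*

*Proof:* Write $\varphi=\varphi_p(\rho)$, and suppose first that $\varphi\ge6$ and $n\ge8$. Put

$$M=\lfloor\min\{\varphi/2,\,n/4\}\rfloor,\qquad t=\min\{\lfloor\psi/2\rfloor,\ \lfloor n/(4M)\rfloor\}.$$

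Then $2\le M\le\varphi-3$ and $t\ge1$, so Lemma 7 applies. Place $t$ random ladders along the direction $e$, so far apart that all points are nondominated and distances between ladders exceed $\max\{1,\rho\}$. This gives $t(2M+4)\le n$ points.

By Lemma 6, the unique optimal solution to (1) is the union of the complete rungs. Lemma 8 gives $\Omega(tM)=\Omega(\min\{n,\psi\varphi\})$ calls.

If $\varphi<6$ or $n<8$, it suffices to prove a bound of $\Omega(t)$ for $t=\min\{n,\psi\}$. Take $t$ distant sites along $e$, each holding one point in one of two equally likely positions. The only admissible representation is $N$. Open sites in the same way as rungs in Lemma 8. An unopened site is guessed correctly with probability $1/2$, so each site must be opened with probability at least $1/3$. The expected number of calls is thus at least $t/6$. □

### 5.3 Knapsack and assignment problems

A method with access to the formulation is not bound by Theorem 2. We show that the same ratios nevertheless separate two complexity classes. Recall that $\Delta_2^p$ consists of the problems solvable in polynomial time with an NP oracle. It contains every problem that can be decided in polynomial time with the help of a mixed-integer linear programming solver.

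We reduce from SUBSET-SUM-INTERVAL. Its input consists of positive integers $q_1,\dots,q_r$ and $A\le B$, written in binary. The question is whether some integer in $[A,B]$ is not a subset sum of the $q_j$. This problem is $\Sigma_2^p$-complete (Eggermont and Woeginger, 2013; see also Caprara et al., 2014).

**Theorem 3** *Fix $p\in\{1,2,\infty\}$ and a rational $\rho>0$. Consider either biobjective 0–1 knapsack problems or biobjective assignment problems, with integer data. Let a rational $\gamma>0$ and a unary $\psi$ be part of the input, and put $\delta=\rho\gamma$.*

*(i) If $\rho$ is not critical, deciding the feasibility of (1) is in $\Delta_2^p$.*

*(ii) If $\rho$ is critical, this problem is $\Sigma_2^p$-complete, even for $\psi=2$.*

*(iii) Deciding whether a given representation $R$ is a nondominated solution to the DRP is $\Pi_2^p$-complete, even for $|R|=2$.*

*Proof:* Each call in Lemma 4 can be answered by binary search with an NP oracle, so (i) follows from Theorem 1. With the same oracle we can check that given solutions are efficient and, as in Lemma 2, that they meet a coverage bound. Binary search on the integer $\Gamma^2$ then gives their coverage error. Guessing an admissible representation, or one that dominates $R$, proves the membership claims in (ii) and (iii).

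*The point set.* Given an instance of SUBSET-SUM-INTERVAL, let $T$ be its set of subset sums and put $M=B+1+\sum_jq_j$. Take the ladder (4) with $y=0$, so that $z$ is rational. We make two adjustments. First, replace $v$ by a rational point within distance $s/16$, using $O(\log M)$ bits. Second, move $v^M$ to $v+(M+\frac18)se$.

The result is still a ladder. Every rung with $i<M$ has coverage error at most $1-7s/16$. The last rung satisfies

$$d(y^M,v^M)\ge1+\tfrac{s}{16},\qquad 1-\tfrac{5s}{16}\le d(v^M,z^M)\le1-\tfrac{s}{16}.\tag{5}$$

Put $x^i=y^i-(0,s/8)$, and let

$$Y=\{y^i,v^i:0\le i\le M\}\ \cup\ \{x^i:i\in T\}\ \cup\ \{z^i:A\le i\le B\}\ \cup\ \{z^{M+1}\}.$$

The point $x^i$ dominates $y^i$, and there are no other dominance relations. Replacing $y^i$ by $x^i$ for $i\in T$ preserves the order, (L1) and (L2). It also preserves the coverage bounds for the other rungs.

However, $d(x^i,z^i)<\rho$. For $p=1,2$ this is immediate. For $p=\infty$ it holds because the second coordinate of $z-y=((\rho+1)/2,-\rho)$ is strictly the larger in absolute value.

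By the proof of Lemma 6, the admissible representations with at most two points are exactly the rungs $\{y^i,z^i\}$ with $A\le i\le B$ and $i\notin T$. This is the reduction for (ii).

For (iii), take $\rho=2$, add $z^M$ to $Y$, and let $R=\{y^M,z^M\}$. This rung is admissible, as $M\notin T$. Any representation that dominates it is admissible and has at most two points, so it is one of the rungs just described. Conversely, each of these rungs has the same uniformity level as $R$ and, by (5), a smaller coverage error. Hence $R$ is nondominated exactly when the answer to SUBSET-SUM-INTERVAL is no.

*Realization as an assignment problem.* An interval of integers $[0,L]$ is the set of subset sums of $O(\log(L+2))$ integers. So $Y$ is a union of a constant number of sets of the form $\{w+jse:j\in J\}$, where $J$ is the set of subset sums of a list of polynomial size.

Each such set is the set of cost vectors of the paths through a series of two-way choices. Joining these series in parallel gives an acyclic digraph whose source–sink paths have cost set $Y$. Subdivide arcs to remove parallel arcs, and scale the costs and $\gamma$ to integers.

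Take one row for each vertex except the sink and one column for each vertex except the source. A cell that corresponds to an arc receives the cost of that arc, and a cell that pairs a vertex with itself receives cost zero. In both objectives, all other cells receive a cost exceeding twice the sum of all absolute arc costs.

Assignments that use one of these other cells are dominated. Since the digraph is acyclic, the remaining assignments correspond exactly to source–sink paths. Adding a constant to all cells makes the costs nonnegative and only translates $N$.

*Realization as a knapsack problem.* Let the assignment problem have size $h\times h$ and costs $c^1_{ij},c^2_{ij}$. Make cell $(i,j)$ an item of weight $w_{ij}=(h+1)^i+(h+1)^{h+j}$, and let the capacity be $W=\sum_{l=1}^{2h}(h+1)^l$. No carries occur in base $h+1$, so the packings of weight exactly $W$ are the assignments.

Give the item the profits $Kw_{ij}-c^1_{ij}$ and $Kw_{ij}-c^2_{ij}$, where $K$ exceeds the sum of all costs. Every lighter packing is then dominated. The nondominated set is $(KW,KW)-N$, which is isometric to $N$. □

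## 6 Nondominated solutions and their approximation

### 6.1 Recognizing and finding nondominated solutions

By Theorem 3(iii), no necessary and sufficient condition for nondominance in the DRP can be checked in polynomial time with a solver, unless the polynomial hierarchy collapses to $\Delta_2^p$. Away from the critical ratios, however, there is an exact test. It applies precisely outside the range $[2^{1/p},2]$ that contains the representations certified by Kidd et al. (2020).

**Corollary 1** *Let $Y\subset\mathbb Z^2$ be finite, and let $R$ be a representation with $|R|\ge2$ and $\Gamma(R)>0$. If $\rho=\Delta(R)/\Gamma(R)\notin[2^{1/p},2]$, then $O(|R|\varphi_p(\rho))$ calls decide whether $R$ is a nondominated solution to the DRP.*

*Proof:* Put $\delta=\Delta(R)$, and compute $\gamma=\Gamma(R)$ by Voronoi cuts. All distances are square roots of integers. Choose $\eta\in(0,\gamma)$ so small that no such number lies in $(\gamma-\eta,\gamma)$ or in $(\delta,\delta+\eta)$. Then $R$ is dominated if and only if (1) is feasible for one of the parameter triples

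$$(\gamma,\delta,|R|-1),\qquad(\gamma-\eta,\delta,|R|),\qquad(\gamma,\delta+\eta,|R|).$$

The function $\varphi_p$ is continuous at $\rho$, so for small $\eta$ the bound follows from Theorem 1. □

One might hope to avoid the critical ratios by leaving the choice of tradeoff to the method. This is not possible when the DM prescribes the cardinality.

**Corollary 2** *Let $p\in\{1,2,\infty\}$, $\psi\ge5$ and $n\ge3\psi$. Suppose that a criterion space method returns, with probability at least $2/3$, a nondominated solution to the DRP of cardinality $\psi$ whenever one exists. Then it makes $\Omega(n)$ calls in expectation on some instance with $|Y|\le n$.*

*Proof:* Take a random ladder from Lemma 7(a) with $\rho=2$ and $M=\lfloor(n-\psi-3)/2\rfloor$. Its length is less than 4. Far from it and from one another on the same line, add a pair of points at distance 2, a pair at distance 1, and $\psi-5$ single points.

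Let $R^*$ consist of the complete rung, both points of the first pair, one point of the second pair, and the single points. Then $|R^*|=\psi$, $\Gamma(R^*)=1$ and $\Delta(R^*)=2$.

A representation with $\Gamma\le1$ needs at least $\psi$ points, and one with $\Gamma<1$ needs at least $\psi+1$. A representation with $\Delta>2$ has at most $\psi-1$ points. Hence $R^*$ is nondominated, and every nondominated solution of cardinality $\psi$ has $\Gamma=1$ and $\Delta=2$. Such a solution meets the ladder in exactly two points, which form the complete rung by Lemma 6. Lemma 8 now applies. □

### 6.2 Approximating all tradeoffs

If a small loss in both measures is acceptable, all ratios can be handled at once. It suffices to generate a moderately larger set and then filter it. Call $K\subseteq N$ an *$(\varepsilon,\psi)$-sample* if for every representation $R$ with $|R|\le\psi$ there is an $S\subseteq K$ with

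$$|S|\le|R|,\qquad\Gamma(S,K)+\Gamma(K,N)\le(1+\varepsilon)\Gamma(R),\qquad\Delta(S)\ge(1-\varepsilon)\Delta(R).$$

The sum in the middle is an upper bound on $\Gamma(S,N)$. Once $K$ and $\Gamma(K,N)$ are known, the sets $S$ can therefore be selected without further calls.

**Theorem 4** *Let $Y$ be finite, $p\in\{1,2,\infty\}$, $\psi\ge2$ and $0<\varepsilon<1/4$. An $(\varepsilon,\psi)$-sample and its coverage error can be found with $O(\psi/\varepsilon)$ calls. Every criterion space method that finds such a sample with probability at least $2/3$ makes $\Omega(\psi/\varepsilon)$ calls in expectation on some instance.*

*Proof:* We use the farthest-point rule of Gonzalez (1985). Start with $K=\{\hat y^1,\hat y^2\}$ and repeatedly insert a worst covered point, until $K=N$ or $|K|>\psi(1+8/\varepsilon)$. With Voronoi cuts, each insertion takes $O(1)$ calls. The case $K=N$ is trivial, so assume that $\Gamma(K)>0$.

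Let $|R|\le\psi$ and $\gamma=\Gamma(R)$. The points of $K$ are pairwise at least $\Gamma(K)$ apart, and the points covered by one point of $R$ have $d_1$-diameter at most $4\gamma$. Hence $|K|\le\psi(1+4\gamma/\Gamma(K))$, which gives $\Gamma(K)<\varepsilon\gamma/2$.

If $\Delta(R)\ge\gamma$, put $R'=R$. Otherwise let $R'$ consist of $c(\hat y^1),b(c(\hat y^1)),\dots$, up to the first terminal point. This set has coverage error at most $\gamma$, and its consecutive points are more than $\gamma$ apart. Since $b$ is nondecreasing, its $j$-th point never precedes the $j$-th point of $R$, so $|R'|\le|R|$. In both cases $\Delta(R')\ge\max\{\gamma,\Delta(R)\}$.

Obtain $S$ by moving each point of $R'$ to a nearest point of $K$. Then

$$\Gamma(S,K)\le\gamma+\tfrac12\varepsilon\gamma,\qquad\Delta(S)\ge\Delta(R')-\varepsilon\gamma\ge(1-\varepsilon)\Delta(R),$$

as required.

For the lower bound, take $\lfloor\psi/2\rfloor$ distant random ladders from Lemma 7(a), with $\rho=2$ and $M=\lceil1/(2\varepsilon)\rceil-1\ge2$. Let $R$ be the union of their complete rungs. The corresponding $S$ satisfies $|S|\le|R|$ and

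$$\Gamma(S)\le1+\varepsilon<1+\tfrac1{2M},\qquad\Delta(S)\ge2-2\varepsilon>2-\tfrac1M.$$

The outer values are exactly the distances in (L2), so the first half of the proof of Lemma 6 gives $S=R$. Thus $K$ contains every complete rung. Since $K\subseteq N$, it contains no other rung and so identifies them. Lemma 8 completes the proof. □

## 7 Conclusion

For biobjective problems with finitely many outcomes, and for the three standard metrics, we have determined up to a constant factor the worst-case number of solver calls needed to control coverage, uniformity and cardinality together. At a fixed noncritical ratio, a constant number of calls per point suffices for an exact solution. At a critical ratio no criterion space method improves on generating the nondominated set by more than a constant factor, and at rational critical ratios the knapsack and assignment cases are $\Sigma_2^p$-complete. The critical ratios are essentially those of equidistant representations. For these, generating $O(\psi/\varepsilon)$ points by Voronoi cuts and filtering them is an optimal approximation strategy.

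All of these are worst-case results, and we have not tested the method computationally. The lower bounds also apply to mixed-integer problems, which include the finite case. Our proof of Theorem 1 does use successors in $N$, and we leave open its extension to nondominated sets that contain line segments.
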